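\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,natbib}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\FF{\mathcal F}
\def\HH{\mathcal H}
\def\Lopt{L^{\mathrm{opt}}}

\title{The Optimal Loss for Dynamic Matching in Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many agents must leave a sparse heterogeneous matching market unmatched when the planner learns of each departure at the last moment. For a network with one easy-to-match type and several equally frequent hard-to-match types, Dai and He found the exponential decay rate of the loss, in the density $d$, for an ODE model of one algorithm. We determine the best rate over all online algorithms, in the stochastic market itself, for every finite set of types and all arrival rates, departure rates and compatibility weights. The rate $\gamma$ is the value of a linear program. Under explicit conditions we show that the avoidable loss has order $e^{-\gamma d}/d$, and we identify its leading constant. For the network of Dai and He, with arbitrary arrival rates, we obtain the leading constant on both sides of their phase transition and the exact order at the transition. There the loss is larger by a factor $(d/\log d)^{1-1/p}$, where $p$ is the number of hard types.
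\end{abstract}

\section{Introduction}
In a dynamic matching market such as a kidney exchange, agents arrive at random, are compatible with few others, and leave if they wait too long. A planner who knows when an agent is about to leave can postpone matches and keep the market thick. For identical agents, \citet{ALO} showed that this \emph{Patient Algorithm} loses at most a fraction $e^{-d/2}/2$ of them, where $d$ is the density of the network.

When agents differ, it also matters \emph{which} of them are kept waiting. \citet{DH} considered one easy type and $p$ hard types, each hard type arriving with probability $\lambda$. Their main theorem concerns an ordinary differential equation (ODE) model of a Patient Algorithm that gives priority to hard types. It states that the loss is $e^{-[\gamma+o(1)]d}$, with $\gamma=\frac12$ if $p\lambda\le\frac12$ and $\gamma=1-\frac1{2p}-(p-1)\lambda$ otherwise. The proof uses symmetry to reduce the ODEs to the plane. It leaves open whether another algorithm does better, what happens in other networks, and what the factor $e^{o(d)}$ is.

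We address these three questions in the stochastic market. In the network of Dai and He with $p\ge2$, our results show that the least loss of any online algorithm is
\begin{equation}\label{eq:intro}
\Lopt=\begin{cases}
\Big[1-p\lambda+\dfrac{p\lambda\,(1-2p\lambda)^{-(1-1/p)}}{1-(p-1)\lambda}+o(1)\Big]\dfrac{e^{-d/2}}{d}, & p\lambda<\frac12,\\[3mm]
\Theta\Big(\Big(\dfrac{d}{\log d}\Big)^{1-1/p}\,\dfrac{e^{-d/2}}{d}\Big), & p\lambda=\frac12,\\[3mm]
\Big[\dfrac{p\lambda}{1-(p-1)\lambda}+o(1)\Big]\dfrac{e^{-[1-\frac1{2p}-(p-1)\lambda]d}}{d}, & p\lambda>\frac12.
\end{cases}
\end{equation}
Thus their phase transition is a property of the market and not only of their algorithm.

\subsection{Contributions and Outline}
\begin{itemize}
\item For every finite network, we show that the optimal loss exceeds the loss forced by the arrival rates by $d^{O(1)}e^{-\gamma d}$, where $\gamma$ solves a linear program. Two explicit conditions give the exact order and the leading constant (Theorem~\ref{thm:general}).
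\item We solve the easy--hard network for arbitrary arrival rates (Theorem~\ref{thm:star}). Unequal rates produce a second phase transition. The lower bounds allow the planner to use the whole compatibility graph and unlimited computation.
\item All upper bounds come from one algorithm. It steers the market toward a prescribed composition and matches agents early when they are about to run out of neighbors.
\item We find the best exponent under any bound on the mean waiting time (Proposition~\ref{prop:wait}).
\end{itemize}
Section~\ref{sec:model} gives the model and the algorithm, Section~\ref{sec:main} the results, and Section~\ref{sec:ex} examples. Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:con} lists open problems. The proofs are in the Appendix.

\section{A Model of Dynamic Matching in General Networks}\label{sec:model}
\subsection{Heterogeneous Agents}
There are $n$ types. Agents of type $i$ arrive as a Poisson process of rate $\lambda_im$, where $\lambda_i>0$ and $\sum_i\lambda_i=1$. Each has an independent exponential clock of rate $\mu_i>0$. If the clock rings while the agent is in the market, the agent is \emph{critical}: it is matched at that instant or it \emph{perishes}. Matched agents leave at once. The market starts empty, and $X_i(t)$ is the number of type-$i$ agents in it at time $t$.

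\subsection{Compatibility}
Let $K\neq0$ be a symmetric nonnegative matrix and let $\alpha=d/m$. Two agents of types $i$ and $j$ are compatible, or \emph{neighbors}, with probability $\alpha K_{ij}$, independently of everything else. Only neighbors can be matched. We call $(\lambda,\mu,K)$ the \emph{network}.

The \emph{easy--hard network} has an easy type $0$ and hard types $[p]=\{1,\dots,p\}$. It has $K_{ij}=1$ if $i=0$, $j=0$ or $i=j$, and $K_{ij}=0$ otherwise. The model of \citet{DH} is the case $\mu_i\equiv1$ and $\lambda_1=\dots=\lambda_p$.

\subsection{Goal}
An \emph{online algorithm} may use the parameters, its own randomness, and all arrivals, types, edges and clock rings up to the present. Its loss and mean waiting time are
\[
L^{\mathrm{alg}}=\frac{\E[\text{number perished by time }T]}{mT},\qquad
W^{\mathrm{alg}}=\frac1{mT}\int_0^T\sum_i\E X_i(t)\,dt .
\]
A statement about $\Lopt$ means that it holds for both the lower and the upper limit of $\inf_{\mathrm{alg}}L^{\mathrm{alg}}$ as $m,T\to\infty$ with $d$ fixed. We then let $d\to\infty$ with the network fixed. Positive constants $c,C$ may change from line to line and do not depend on $d,m,T$.

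A \emph{flow} $g=(f,\ell)$ consists of numbers $f_{ij},\ell_i\ge0$, with $f_{ij}=0$ if $K_{ij}=0$, such that
\[
\ell_i+\sum_j(f_{ij}+f_{ji})=\lambda_i\quad\text{for all }i.
\qquad\text{We put}\quad x_i(g)=\frac{\ell_i+\sum_jf_{ij}}{\mu_i}.
\]
Think of $f_{ij}$ as the rate at which critical type-$i$ agents take type-$j$ partners, and of $\ell_i$ as the rate at which they perish. Then $x_i(g)m$ type-$i$ agents are waiting.

Let $L_0$ be the minimum of $\sum_i\ell_i$, and let $\FF$ be the set of flows attaining it. Type $i$ is \emph{scarce} if $\ell_i=0$ throughout $\FF$. A scarce type exists: otherwise averaging gives a flow in $\FF$ with all $\ell_i>0$, which can be improved. The pair $\{i,j\}$ is \emph{usable} if $f_{ij}+f_{ji}>0$ for some flow in $\FF$. Let $K^*$ equal $K$ on usable pairs and zero elsewhere. Define
\begin{equation}\label{eq:lp}
\gamma=\max_{g\in\FF}\ \min_{i\text{ scarce}}\ \big(K^*x(g)\big)_i,
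\qquad
\Phi_d(x)=\sum_i\frac{\lambda_i\mu_i}{d\,(K\lambda)_i}\,e^{-d(Kx)_i}.
\end{equation}
The first expression is a linear program, and its maximizers are the \emph{optimal flows}. The second is used only when $K$ has no zero row. Averaging and symmetrizing gives a flow $g^\circ\in\FF$ with $f^\circ_{ij}>0$ whenever $K^*_{ij}>0$, and $\ell_i^\circ>0$ whenever $i$ is not scarce. All $x_i(g^\circ)$ are positive, so $\gamma>0$.

\subsection{The Guarded Patient Algorithm}
The inputs are a flow $f$ with $\ell=0$ and a vector $z\ge0$ of target sizes. Write
\[
N(i)=\{j:K_{ij}>0\},\qquad f_i(J)=\sum_{j\in J}f_{ij},\qquad r_i=f_i(N(i)),\qquad \zeta=d^{-3}.
\]
Using its own coins, the planner writes the compatibility graph as the union of two independent random graphs. The \emph{red} graph has edge probabilities $\sqrt d\,K_{ij}/m$. The \emph{blue} graph then has edge probabilities at least $(d-\sqrt d)K_{ij}/m$.

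The planner keeps a \emph{pool} with $P_i$ agents of type $i$, and a \emph{ward} with $Q_i$ agents of type $i$. An \emph{abandoned} agent is never matched. The planner also keeps a \emph{ledger} of numbers $Z_{ij}$, $j\in N(i)$, which start at zero and decrease at rate $f_{ij}m$. Every match of types $i$ and $j$ is \emph{booked} by adding one to $Z_{ij}$ or to $Z_{ji}$. Put $Z_i(J)=\sum_{j\in J}Z_{ij}$.

Time is cut into epochs of length $t_0+T_0$, where $t_0$ and $T_0$ do not depend on $m$ or $T$. Each epoch uses only its own arrivals. Choices left open in Algorithm~\ref{alg} follow a fixed rule that inspects no further blue edges.

\begin{algorithm}[ht]
\caption{Guarded Patient Algorithm, one epoch $[-t_0,T_0]$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Start.} Wait until time $0$. Put the $\lceil(z_i+\zeta)m\rceil$ youngest surviving agents of each type $i$ in the pool, abandon the rest, and start the ledger. While some pool agent has fewer than $10$ red neighbors in the pool, abandon it.
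\State \textbf{Arrival.} If the new agent has a neighbor in the ward, match it with one. Otherwise, if it has at least $10$ red neighbors in the pool, add it to the pool. Otherwise it is \emph{weak}: match it with any neighbor in the pool, or put it in the ward if there is none.
\State \textbf{Seeker.} A pool agent that becomes critical is a \emph{seeker}. In addition, while $Z_i(N(i))<0$, the oldest type-$i$ pool agent is \emph{called} as a seeker at rate $(r_i+\zeta)m-\mu_iP_i$. A type-$i$ seeker picks, among the types of its pool neighbors, a type $j$ with least $Z_{ij}$. Match it with its oldest pool neighbor of type $j$, and book the match in $Z_{ij}$.
\State \textbf{Expiry.} Write off a ward agent when it becomes critical or has waited one time unit.
\State \textbf{Repair.} After each event in lines 2--4, let $G$ be the red graph on the pool and set $R=\emptyset$. While $G-R$ has a vertex $v$ of degree less than $10$, find $u\notin R\cup\{v\}$ such that $G[R\cup\{v,u\}]$ has a perfect matching, and add $v$ and $u$ to $R$. Finally, match all of $R$.
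\end{algorithmic}
\end{algorithm}

To \emph{write off} an agent of type $i$, we abandon it and adjust the ledger in one of two ways, indexed by $\omega$. If $\omega=2$, we also abandon a pool agent with type in $N(i)$ and book the two as a match. The version $\omega=1$ is available when the vectors $e_j+e_l$ with $K_{jl}>0$ span $\mathbb R^n$, where the $e_j$ are the unit vectors. We then fix real numbers with $e_i=\sum_{K_{jl}>0}\beta^i_{jl}(e_j+e_l)$ and add $\beta^i_{jl}$ to each $Z_{jl}$.

The epoch is \emph{aborted} if a step cannot be carried out, or if the bounds
\begin{equation}\label{eq:inv}
z_im+1\le P_i\le(z_i+2\zeta)m\quad\text{for all }i,\qquad \sum_iQ_i\le\zeta m
\end{equation}
fail after the start or after a repair. When an epoch ends or is aborted, all its unmatched agents are abandoned.

\section{Main Results}\label{sec:main}
We first bound the loss of every algorithm from below and the loss of Algorithm~\ref{alg} from above. We then use these bounds to evaluate $\Lopt$.

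\subsection{Analysis of Arbitrary Online Algorithms}
\begin{proposition}\label{prop:lower}
Fix $d$. Consider online algorithms with $m,T\to\infty$ such that $L^{\mathrm{alg}}\to L$ and $(mT)^{-1}\int_0^T\E X_i(t)\,dt\to\bar x_i$. Then some $g\in\FF$ satisfies $\bar x_i\le x_i(g)+C(L-L_0)$ for all $i$. Moreover,
\begin{equation}\label{eq:lower}
\sum_{i\text{ scarce}}\frac{\lambda_i\mu_i}{\mu_i+d(K^*\lambda)_i}\,e^{-d(K^*\bar x)_i}\le C(L-L_0).
\end{equation}
If $L_0=0$ and $K^*=K$, then \eqref{eq:lower} holds with $C=1$.
\end{proposition}
The left side of \eqref{eq:lower} comes from agents who never meet a usable partner.

\subsection{Analysis of the Guarded Patient Algorithm}
For $J\subseteq N(i)$, let $q_{iJ}=\exp\{-(d-\sqrt d)\sum_{j\notin J}K_{ij}z_j\}$. This bounds the probability that a type-$i$ seeker is forced to take a partner with type in $J$. The next result does not require $\sum_i\lambda_i=1$.

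\begin{proposition}\label{prop:upper}
Fix a network and $a>0$. The following holds for all large $d$. Suppose that for every $i$ and every $\emptyset\ne J\subsetneq N(i)$,
\begin{equation}\label{eq:cond}
(Kz)_i\ge a,\qquad r_i\ge\mu_iz_i+d^{-2},\qquad f_i(J)\ge r_iq_{iJ}+d^{-2}.
\end{equation}
Then $t_0,T_0$ can be chosen so that, in the upper limit as $m,T\to\infty$, Algorithm~\ref{alg} has
\[
L^{\mathrm{alg}}\le\omega\,(1+1/d)\,\Phi_d(z),\qquad W^{\mathrm{alg}}\le\sum_iz_i+d^{-2}.
\]
If $\omega=2$, the expected number of matches between types $i\ne j$, divided by $mT$, has upper limit at most $f_{ij}+f_{ji}+\Phi_d(z)$.
\end{proposition}

\subsection{Evaluation of the Optimal Loss}
Call a flow $g$ \emph{regular} if every type $i$ with $x_i(g)>0$ either has $\ell_i>0$, or has $f_{ij}>0$ for some $j$ with $x_j(g)>0$.

\begin{theorem}\label{thm:general}
For every network, the following hold as $d\to\infty$.
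\begin{itemize}
\item[(a)] We have $c\,e^{-\gamma d}/d\le\Lopt-L_0\le d^{C}e^{-\gamma d}$.
\item[(b)] If some optimal flow is regular, then $\Lopt-L_0=\Theta(e^{-\gamma d}/d)$.
\item[(c)] Suppose that $\lambda$ is an interior point of the cone in $\mathbb R^n$ generated by $\{e_i+e_j:K_{ij}>0\}$, and that some optimal flow has all $x_i>0$. Then
\[
\Lopt=[1+o(1)]\min_{g\in\FF}\Phi_d(x(g)).
\]
\end{itemize}
\end{theorem}

For the easy--hard network we can also treat the cases not covered by (c). Write $\kappa_j=\lambda_j/(\lambda_0+\lambda_j)$ and $\lambda_{\min}=\min_{j\in[p]}\lambda_j$. For a vector $y$ and $I\subseteq[p]$, write $y(I)=\sum_{j\in I}y_j$.

\begin{theorem}\label{thm:star}
Consider the easy--hard network with $p\ge2$ and $\mu_i\equiv1$, as $d\to\infty$.
\begin{itemize}
\item[(a)] If $\lambda_0<\frac12$, then $\Lopt=[C_-+o(1)]\,e^{-\gamma d}/d$, where
\[
\gamma=\lambda_0+\min\Big\{\frac{1-2\lambda_0}{2p},\frac{\lambda_{\min}}2\Big\},\qquad
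C_-=\begin{cases}p\,(\kappa_1\cdots\kappa_p)^{1/p},&p\lambda_{\min}\ge1-2\lambda_0,\\
\sum_{j\in[p]:\,\lambda_j=\lambda_{\min}}\kappa_j,&p\lambda_{\min}<1-2\lambda_0.\end{cases}
\]
\item[(b)] If $\lambda_0>\frac12$, then $\Lopt=[C_++o(1)]\,e^{-d/2}/d$, where
\begin{equation}\label{eq:Cplus}
C_+=\lambda_0+\min_{y\in\mathbb R^p}\Big\{\sum_{j=1}^p\kappa_je^{y([p])-y_j}\ :\ y(I)\ge\log\frac1{1-2\lambda(I)}\ \text{ for all }\emptyset\neq I\subseteq[p]\Big\}.
\end{equation}
\item[(c)] If $\lambda_0=\frac12$, then $\Lopt=\Theta\big((d/\log d)^{1-1/p}e^{-d/2}/d\big)$. More generally, if $\lambda_0=\frac12$, $\mu_0=1$ and $\mu_1=\dots=\mu_p=\rho\ge1$, then
\[
\Lopt=\Theta\Big(\Big(\frac d{\log d}\Big)^{\rho-1/p}\,\frac{e^{-d/2}}d\Big).
\]
\end{itemize}
\end{theorem}

Three remarks follow. First, equal hard rates give \eqref{eq:intro}. Indeed, the vector $y_j=-\frac1p\log(1-2p\lambda)$ is feasible in \eqref{eq:Cplus} by convexity of $s\mapsto-\log(1-2\lambda s)$, and it is optimal by the AM--GM inequality.

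Second, for $p\lambda\neq\frac12$, the stationary points computed by \citet{DH} give their ODE model a total loss of order $e^{-\gamma d}$. Their exponent is therefore the best possible, but the optimal loss is smaller by a factor of order $d$.

Third, part (c) shows that Theorem~\ref{thm:general}(b) fails without regularity. Since $\rho$ is arbitrary, it also shows that no single power $C$ works in Theorem~\ref{thm:general}(a) for all networks.

\subsection{Comparison of Loss and Waiting Time}
Let $\Lopt_W$ be defined like $\Lopt$, but over algorithms with $W^{\mathrm{alg}}\le W$.

\begin{proposition}\label{prop:wait}
Suppose $L_0=0$ and fix $W>0$. For large $d$, $c\,e^{-\gamma(W)d}/d\le\Lopt_W\le d^Ce^{-\gamma(W)d}$, where
\[
\gamma(W)=\max\Big\{\min_i(K^*z)_i:\ g\in\FF,\ 0\le z\le x(g),\ \sum_iz_i\le W\Big\}.
\]
In the easy--hard network with $p\ge2$ and $\mu_i\equiv1$, $\gamma(W)=\min\{W,\ \lambda_0+(W-\lambda_0)/p,\ \gamma\}$.
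\end{proposition}
Thus, in that network, waiting by hard agents is $p$ times less productive than waiting by easy agents.

\section{Examples}\label{sec:ex}
All values in this section are computed from the theorems. They are not simulations.

\subsection{Two Hard Types}
For $p=2$, Theorem~\ref{thm:star} gives the following. The last two rows have the same share of easy agents but different exponents.
\begin{center}
\begin{tabular}{ll}
\toprule
$(\lambda_0,\lambda_1,\lambda_2)$ & $\Lopt$\\
\midrule
$(0.6,\ 0.2,\ 0.2)$ & $\sim(0.6+\sqrt5/2)\,e^{-d/2}/d$\\
$(0.5,\ 0.25,\ 0.25)$ & $\Theta(e^{-d/2}/\sqrt{d\log d})$\\
$(0.4,\ 0.3,\ 0.3)$ & $\sim\frac67\,e^{-0.45d}/d$\\
$(0.4,\ 0.05,\ 0.55)$ & $\sim\frac19\,e^{-0.425d}/d$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Bipartite and Nearly Bipartite Markets}
Take two types with $\mu_i\equiv1$, $K_{01}=1$ and $K_{00}=K_{11}=0$. If $\lambda_0=\lambda_1$, the flow $f_{01}=f_{10}=\frac14$ is optimal and regular, so $\Lopt=\Theta(e^{-d/4}/d)$. If $\lambda_1>\lambda_0$, the flow $f_{10}=\lambda_0$, $\ell_1=\lambda_1-\lambda_0$ is optimal and regular, so $\Lopt=\lambda_1-\lambda_0+\Theta(e^{-\lambda_1d}/d)$.

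Now set $K_{00}=1$. Theorem~\ref{thm:general}(b) still applies, and $\gamma=\max\{\frac12,\lambda_1\}$ if $\lambda_1\ne\frac12$. At $\lambda_1=\frac12$ both types are scarce and the pair $\{0,0\}$ is not usable, so $\gamma=\frac14$. The exponent can thus be discontinuous in the arrival rates, and $K^*$ cannot be replaced by $K$ in its definition.

\section{Related Works}\label{sec:rel}
\paragraph{Dynamic Matching} The sparse model is due to \citet{ALO}, and the exponent $\frac12$ for one type goes back to them. They obtained lower bounds by counting agents who never meet a partner, and Proposition~\ref{prop:lower} is a multi-type form of that argument. Our called seekers adapt the artificial clocks of their Patient$(\alpha)$ algorithm. \citet{BBKZ} treat one type with other departure distributions. Our contribution concerns markets with several types.

\paragraph{Heterogeneous Markets} The closest works are \citet{DH} and \citet{KZ}. The latter study the bipartite market. In our notation, their Theorems 3.2 and 3.3 place $\Lopt$ between $c\,e^{-d/2}/d$ and $2e^{-cd}$ in the balanced case, and give $\Lopt-L_0=O(\log d/d)$ otherwise. Section~\ref{sec:ex} gives the exact order in both cases. \citet{ABJM} study priorities for hard agents with a waiting-time objective. \citet{ANS} study the second compatibility pattern of Section~\ref{sec:ex}, in which one type is not self-compatible, with fixed compatibility probabilities.

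\paragraph{Matching Queues} Polytopes of matching rates are a standard tool when types determine compatibility \citep{CMVB}. \citet{HWX} compare longest-queue policies with a fluid linear program under abandonment, with match values and costs as the objective. Our ledger rule is a version of the longest-connected-queue policy of \citet{TE}.

\paragraph{Maximum Matching} Serving vertices of low degree first is the idea of \citet{KS}, and splitting a random graph into two independent layers is the usual sprinkling device. \citet{SJM} and \citet{BCSS} study matching in stochastic block models without departure clocks.

\section{Conclusion and Discussion}\label{sec:con}
A linear program gives the best decay rate of the loss in every finite heterogeneous network. In the easy--hard network, the order of the optimal loss is now known for all arrival rates, and its leading constant is known whenever $\lambda_0\ne\frac12$.

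Two questions remain open. We have not found the leading constant at $\lambda_0=\frac12$, nor the power of $d$ for a general network without a regular optimal flow. Our results are also asymptotic in $d$, and the thresholds in Algorithm~\ref{alg} were chosen to make the proofs short.

\appendix
\section{Proofs}
Edges are sampled for all pairs of agents, and clocks keep running after an agent is matched. The abbreviation w.h.p.\ and the symbol $o(m)$ refer to $m\to\infty$ with $d$ fixed.

In the lower bounds, the \emph{rate} of a kind of event is the limit of its expected number on $[0,T]$ divided by $mT$. We write $\langle\xi\rangle=\lim T^{-1}\int_0^T\E\xi(t)\,dt$. The finitely many quantities used are bounded, since $\E X_i(t)\le\lambda_im/\mu_i$, so we may pass to a subsequence along which they converge.

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Let $\bar\ell_i$ be the rate at which type-$i$ agents perish. Let $\bar f_{ij}$ be the rate at which critical type-$i$ agents are matched with type $j$. Type-$i$ agents become critical with intensity $\mu_iX_i$, so
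\begin{equation}\label{eq:crit}
\mu_i\bar x_i=\bar\ell_i+\sum_j\bar f_{ij}.
\end{equation}
Orient the remaining matches arbitrarily and add their rates to $\bar f$, obtaining $h\ge\bar f$. Only $O(m)$ agents are expected to remain at time $T$. Hence $(h,\bar\ell)$ is a flow, with $\sum_i\bar\ell_i=L$ and $\bar x\le x(h,\bar\ell)$.

The flows form a polytope, and each vertex outside $\FF$ has loss at least $L_0+c$. Decomposing into vertices gives $(h,\bar\ell)=(1-s)g+sg'$, where $g\in\FF$, $g'$ is a flow and $0\le s\le C(L-L_0)$. This proves the first claim. It also shows that scarce agents perish, or are matched along unusable pairs, at total rate at most $C(L-L_0)$. If $L_0=0$ and $K^*=K$, this rate is $L$.

Call a scarce agent \emph{stranded} if it has no neighbor along a usable pair in the market when it arrives, and its clock rings before such a neighbor arrives. A stranded agent perishes or is matched along an unusable pair. Given the past, a type-$i$ arrival is stranded with probability
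\[
\frac{\mu_i}{\mu_i+d(K^*\lambda)_i}\prod_j(1-\alpha K^*_{ij})^{X_j(t-)}.
\]
Therefore
\begin{equation}\label{eq:strand}
\sum_{i\text{ scarce}}\frac{\lambda_i\mu_i}{\mu_i+d(K^*\lambda)_i}\big\langle e^{-d(K^*X)_i/m}\big\rangle\le C(L-L_0),
\end{equation}
with $C=1$ in the special case. Jensen's inequality gives \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
We use the following consequence of the Gallai--Edmonds theorem.
\begin{lemma}[cf.\ Theorem 3.2.1 in \citealp{LP}]\label{lem:GE}
Suppose the maximum matchings of a graph miss exactly one vertex. Let $D$ be the set of vertices missed by some maximum matching, and let $D'$ be the set of their neighbors outside $D$. Then the subgraph induced by $D$ has $|D'|+1$ components. In particular, $|D'|<|D|$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Constants depend only on the network and $a$. Since $\mu_iz_i+d^{-2}\le r_i\le\lambda_i$, we have $z_i+\zeta<\lambda_i/\mu_i$. Choose $t_0\ge1$ with $\lambda_i(1-e^{-\mu_it_0})/\mu_i>z_i+\zeta$ for all $i$. Then w.h.p.\ there are enough agents to fill the pool. Fix any $T_0$.

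The proof has five parts. Parts 1 and 2 give estimates that hold w.h.p. Parts 3 and 4 show that these estimates exclude an abort, by considering the run up to and including the first event at which one could occur. Part 5 computes the loss.

\paragraph{Part 1: Counting estimates.}
Put $a'=a/(n\max K_{ij})$ and call type $j$ \emph{thick} if $z_j\ge a'$. By \eqref{eq:cond}, every $N(i)$ contains a thick type $j(i)$. Put $\delta=\min\{1/2,\ a'/(8\max_j\lambda_j)\}$. An agent is \emph{young} if its age is at most $2\delta$, and \emph{old} otherwise. W.h.p.\ there are at most $a'm/2$ young agents of each type throughout the epoch. Under \eqref{eq:inv}, the pool then has more than $a'm/2$ old agents of each thick type.

Let $\HH_t$ record the arrivals, clock rings, calls and red edges up to time $t$, together with the blue pairs that the algorithm has inspected. A blue pair is inspected only if one of its members is leaving the pool or will never enter it. So, given $\HH_t$, the blue edges inside the pool are independent and have their original probabilities. Until an abort, we thus have the following $\HH_t$-intensities.
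\begin{itemize}
\item Type-$i$ arrivals have intensity $\lambda_im$.
\item Weak arrivals have intensity at most $Cme^{-c\sqrt d}\le md^{-4}$, because the red degree of an arrival has mean at least $a\sqrt d$.
\item Critical type-$i$ seekers have intensity at most $\mu_i(z_i+2\zeta)m\le r_im$. All type-$i$ seekers have intensity at most $(r_i+\zeta)m$, with equality while $Z_i(N(i))<0$.
\item Type-$i$ seekers with no blue pool neighbor of a type outside $J$ have intensity at most $(r_i+\zeta)q_{iJ}m$.
\item Call a seeker \emph{unlucky} if, for some thick type compatible with its own, it has no old blue pool neighbor of that type. Unlucky seekers have intensity at most $Cme^{-cd}\le md^{-4}$.
\end{itemize}
These are finitely many counting processes, each of intensity $O(m)$. Stop them at an abort. By Doob's inequality, w.h.p.\ each stays within $m^{2/3}$ of its compensator on $[0,T_0]$.

\paragraph{Part 2: Expansion of the red graph.}
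Window $k$ is the interval $[k\delta,(k+1)\delta)$, for $0\le k\le T_0/\delta$. Let $V_k$ be the set of agents of the epoch who arrive before the window ends and whose clocks have not rung before it begins. Let $U_{kj}\subseteq V_k$ be the set of type-$j$ agents who arrive in $[(k-1)\delta,k\delta)$ and whose clocks ring after $(k+1)\delta$. These sets do not depend on the edges or on the algorithm. W.h.p.\ $|V_k|\le Cm$ and $|U_{kj}|\ge cm$. We claim that w.h.p.\ the following hold for all $k$ and $i$.
\begin{itemize}
\item[(E1)] For every $E\subseteq U_{k,j(i)}$ with $|E|\le md^{-4}\log d$, fewer than $md^{-4}$ type-$i$ agents in $V_k$ have fewer than $10$ red neighbors in $U_{k,j(i)}\setminus E$.
\item[(E2)] Every $S\subseteq V_k$ with $1\le|S|\le md^{-3}$ spans fewer than $2|S|$ red edges.
\end{itemize}
For (E1), fix $E$ and a set $B$ of $\lceil md^{-4}\rceil$ type-$i$ agents. The number of red edges between $B$ and $U_{k,j(i)}\setminus(E\cup B)$ is binomial with mean at least $c\sqrt d\,|B|$. It is below $10|B|$ with probability at most $e^{-c\sqrt d|B|}$. There are at most $e^{C|B|\log^2d}$ pairs $(B,E)$, so a union bound applies for large $d$.

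For (E2), the expected number of violating sets of size $s$ is at most
\[
\binom{Cm}{s}\binom{\binom s2}{2s}\Big(\frac{C\sqrt d}m\Big)^{2s}\le\Big(\frac{Cds}m\Big)^s\le\frac{Cds}{m}\,(Cd^{-2})^{s-1}.
\]
The sum over $s$ tends to zero.

\paragraph{Part 3: Repairs are rare and always succeed.}
A \emph{trigger} is an agent abandoned for low degree at the start, or chosen as $v$ in a repair. We claim that each window has fewer than $nmd^{-4}$ triggers. Suppose not, and consider the first moment at which some window $k$ reaches that number. For a thick type $j$, let $E_j$ be the set of members of $U_{kj}$ that are not in the pool at this moment, counting the current set $R$ as removed.

So far, members of $U_{kj}$ have been young and not critical, so none has been a seeker. If $k=0$, all were put in the initial pool. Hence every member of $E_j$ is one of the following:
\begin{itemize}
\item a trigger in window $k-1$ or $k$, or the vertex $u$ added with such a trigger;
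\item a weak arrival of the last $1+2\delta$ time units, or the agent matched or written off with one;
\item the partner of an unlucky seeker of the last $2\delta$ time units.
\end{itemize}
Part 1 gives $|E_j|\le Cmd^{-4}\le md^{-4}\log d$. The set $U_{kj}\setminus E_j$ has been in the pool since the window began. So each type-$i$ trigger of this window has fewer than $10$ red neighbors in $U_{k,j(i)}\setminus E_{j(i)}$. By (E1) there are fewer than $md^{-4}$ triggers of each type, a contradiction.

Now consider a step of a repair. The preceding event removed at most two pool agents, so $G$ has minimum degree at least $8$. By the claim, $|R\cup\{v\}|\le2nmd^{-4}\le md^{-3}$. Since $G[R]$ has a perfect matching, Lemma~\ref{lem:GE} applies to $G[R\cup\{v\}]$. If a vertex of $D$ has a $G$-neighbor $u\notin R\cup\{v\}$, then $u$ is as required. Otherwise all $G$-neighbors of $D$ lie in $D\cup D'$. This set then spans at least $4|D|>2|D\cup D'|$ red edges, contrary to (E2). Thus every repair succeeds. In particular, every seeker has a neighbor in the pool and is matched.

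\paragraph{Part 4: The ledger stays bounded.}
Call a ledger entry \emph{irregular} if it is not the match of a seeker. There is at most one such entry for each trigger. There is also one for each weak arrival, made within one time unit, and there are no others. By Parts 1 and 3, the irregular entries in an interval of length $s$ change any $Z_i(J)$ by at most $C_1(1+s)md^{-4}$ in total absolute value. Put
\[
\sigma=(C_1+1)md^{-4},\qquad b(l)=\sigma l(2n-l).
\]

We claim that $Z_i(J)\le b(|J|)$ for all $J\subseteq N(i)$ at all times. Consider the first entry that breaks one of these bounds, for a set $J$ of size $l\ge1$. Go back to the last entry just before which $Z_i(J)\le b(l)-\sigma$. Such an entry exists because $b(l)\ge\sigma$. Just before each later entry, up to the offending one, all the bounds hold and $Z_i(J)>b(l)-\sigma$. So for $j\in J$ and $j'\in N(i)\setminus J$,
\[
Z_{ij}>b(l)-\sigma-b(l-1)=2\sigma(n-l)=b(l+1)-b(l)+\sigma>Z_{ij'} .
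\]
If $J\ne N(i)$, a type-$i$ seeker in this period therefore picks a type in $J$ only if it has no pool neighbor of any other type. If $J=N(i)$, then $Z_i(J)>0$, so no type-$i$ seeker is called. Put $\nu=(r_i+\zeta)q_{iJ}$ in the first case and $\nu=\mu_i(z_i+2\zeta)$ in the second. By \eqref{eq:cond}, $f_i(J)-\nu\ge d^{-2}/2$. If the period has length $s$, then $Z_i(J)$ increases during it by at most
\[
(\nu-f_i(J))ms+C_1(1+s)md^{-4}+o(m)<\sigma .
\]
But it increased by more than $\sigma$. This contradiction proves the claim.

Next, suppose $Z_i(N(i))$ is negative and was last nonnegative $s$ time units ago. Since then, type-$i$ seekers have had intensity $(r_i+\zeta)m$. Hence
\[
Z_i(N(i))\ge\zeta ms-C_1(1+s)md^{-4}-o(m)\ge-\sigma .
\]
Since $Z_{ij}=Z_i(N(i))-Z_i(N(i)\setminus\{j\})$, we get $|Z_{ij}|\le(n^2+1)\sigma$.

The ward contains only weak arrivals of the last time unit, so $\sum_iQ_i\le md^{-4}+o(m)$. Let $A_i(t)$ count the type-$i$ arrivals in $(0,t]$. For either kind of write-off, the booking rules give
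\[
P_i(t)=P_i(0)+\big(A_i(t)-\lambda_imt\big)-\sum_j\big(Z_{ij}(t)+Z_{ji}(t)\big)-Q_i(t).
\]
By Part 3, $P_i(0)=(z_i+\zeta)m+O(md^{-4})$, so the same estimate holds for $P_i(t)$. As $\zeta=d^{-3}$, this gives \eqref{eq:inv}. Hence w.h.p.\ the epoch is not aborted.

\paragraph{Part 5: The loss.}
An arrival enters the ward only if it has no neighbor in the pool. So type-$i$ entries have intensity at most $\lambda_ime^{-d(Kz)_i}$. Neighbors of a type-$i$ ward agent arrive at rate $d(K\lambda)_i$. By \eqref{eq:inv}, each has another neighbor in the ward with probability at most $Cd\zeta$. The ward agent is thus matched with intensity at least $\eta_i=d(K\lambda)_i(1-Cd^{-2})$. It is written off with probability at most
\[
\frac{\mu_i}{\eta_i}+e^{-\eta_i}\le(1+Cd^{-2})\frac{\mu_i}{d(K\lambda)_i}.
\]
Each write-off loses $\omega$ agents. The start and the end of the epoch lose at most $Ct_0m$ agents in expectation, and aborts lose $o(m)$ by the Cauchy--Schwarz inequality. So the expected number lost per epoch is at most
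\[
\omega(1+Cd^{-2})\Phi_d(z)mT_0+Ct_0m+o(m).
\]
Taking $T_0$ large gives the bound on the loss.

An abandoned agent stays for a further expected time at most $\max_i1/\mu_i$, and $\Phi_d(z)\le e^{-ad}$. Together with \eqref{eq:inv}, this gives the bound on $W^{\mathrm{alg}}$ for large $T_0$. Finally, if $\omega=2$, all entries are bookings. By Part 4, w.h.p.\ an epoch has at most $(f_{ij}+f_{ji})mT_0+2(n^2+1)\sigma$ matches between types $i$ and $j$. This gives the last claim for large $T_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
We prove the lower bounds first, and then choose inputs for Algorithm~\ref{alg}.

\paragraph{Part 1: Lower bounds.}
Take algorithms whose losses tend to the lower limit $L$ of the optimal loss, and put $\Delta=L-L_0$. By Proposition~\ref{prop:lower}, some scarce $i$ has $(K^*\bar x)_i\le\gamma+C\Delta$. So $\Delta\ge(c/d)e^{-\gamma d-Cd\Delta}$. Considering the cases $\Delta\le1/d$ and $\Delta>1/d$ gives the lower bound in (a) and (b).

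In (c), the vector $\lambda-\epsilon\sum_{K_{ij}>0}(e_i+e_j)$ lies in the cone for small $\epsilon>0$. Hence $L_0=0$ and $K^*=K$. Proposition~\ref{prop:lower} gives $L\ge(1-C/d)e^{-CdL}\Phi_d(x(g))$ for some $g\in\FF$. The upper bound in (a), proved below, gives $dL\to0$. This proves the lower bound in (c).

\paragraph{Part 2: Reduction to flows with $\ell=0$.}
Let $g^0$ be an optimal flow, chosen regular in case (b). The planner ignores unusable pairs, so we replace $K$ by $K^*$.

If $L_0>0$, the planner also simulates a fictitious type $\star$ with $\lambda_\star=2$ and $\mu_\star=1$. Set $K_{\star\star}=2\gamma$, set $K_{i\star}=2\gamma$ if $i$ is not scarce, and set $K_{i\star}=0$ otherwise. A real agent matched with a fictitious one is abandoned. In $g^0$, replace $\ell_i$ by $f_{i\star}=\ell_i$. In $g^\circ$, replace $\ell_i$ by $f_{i\star}=f_{\star i}=\ell_i/2$. In both, put $f_{\star\star}=1-L_0/2\ge1/2$. This preserves the regularity of $g^0$ and its values $x_i$ for real types, and it gives $x_\star\ge1/2$.

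Whether or not $L_0>0$, we now have flows $f^0,f^\circ$ with $\ell=0$. Write $x^0,x^\circ$ for their sizes and $r^0,r^\circ$ for their row sums. Then $(Kx^0)_i\ge\gamma$ for every type, and $f^\circ_{ij}>0$ whenever $K_{ij}>0$. For $0<\theta\le1/2$, put
\begin{equation}\label{eq:mix}
f=(1-\theta)f^0+\theta f^\circ,\qquad z=(1-\theta)x^0+\tfrac12\theta x^\circ .
\end{equation}
Then for $\emptyset\ne J\subsetneq N(i)$,
\[
(Kz)_i\ge(1-\theta)\gamma,\qquad r_i-\mu_iz_i\ge c\theta,\qquad f_i(J)\ge(1-\theta)f^0_i(J)+c\theta,\qquad q_{iJ}\le e^{-cd\theta}.
\]
The flow $f$ between real and fictitious types totals $L_0$. So whenever \eqref{eq:cond} holds with $a=\gamma/2$, Proposition~\ref{prop:upper} with $\omega=2$ gives
\begin{equation}\label{eq:ub}
\Lopt-L_0\le C\Phi_d(z)\le Cd^{-1}e^{-(1-\theta)\gamma d}.
\end{equation}

\paragraph{Part 3: Choice of $\theta$.}
For (a), take $\theta=A\log d/d$ with $A$ a large constant. Then $q_{iJ}\le d^{-2}$, so \eqref{eq:cond} holds and \eqref{eq:ub} gives the claim.

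For (b), take $\theta=A/d$, so that $q_{iJ}\le e^{-cA}$. For large $A$, the term $\theta r_i^\circ q_{iJ}$ of $r_iq_{iJ}$ is at most half of the term $c\theta$ in the bound on $f_i(J)$. It therefore suffices to show $r_i^0q_{iJ}\le f_i^0(J)+d^{-2}$. This is clear if $r_i^0=0$, and it holds for large $A$ if $f_i^0(J)>0$. In the remaining case, regularity gives $j\in N(i)\setminus J$ with $x_j^0>0$, so $q_{iJ}\le e^{-cd}$. Now \eqref{eq:ub} gives (b).

For (c), let $\Phi^*$ be the minimum in the statement, attained at $g_d$. Let $g'$ be an optimal flow with all $x_i(g')>0$. Then $\Phi_d(x(g'))\le Ce^{-\gamma d}/d\le C\Phi^*$. Fix $s\in(0,1)$, and use $(1-s)g_d+sg'$ as $f^0$ in \eqref{eq:mix}, with $\theta=d^{-3/2}$. All $z_j\ge cs$, so $q_{iJ}\le e^{-csd}$ and \eqref{eq:cond} holds with $a=cs$. By convexity of $\Phi_d$,
\[
\Phi_d(z)\le e^{Cd\theta}(1+Cs)\Phi^* .
\]
The cone has an interior point, so the version $\omega=1$ is available. Apply Proposition~\ref{prop:upper}, let $d\to\infty$, and then let $s\to0$.
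\end{proof}

\subsection{Proof of Theorem \ref{thm:star}}
\begin{proof}
Every type is compatible with itself, so the cone in Theorem~\ref{thm:general}(c) is the nonnegative orthant. Thus $L_0=0$ and $K^*=K$. Below, $j$ always denotes a hard type. When $\mu_i\equiv1$,
\begin{equation}\label{eq:phistar}
d\,\Phi_d(x)=\lambda_0e^{-d(x_0+x([p]))}+\sum_j\kappa_je^{-d(x_0+x_j)} .
\end{equation}

\paragraph{Case 1: $\lambda_0<\frac12$.}
Every flow in $\FF$ has $x_0+x([p])=\frac12$ and $x_0\le\lambda_0$. It also has $x_0+x_j\le\lambda_0+\lambda_j/2$, since a match involving type $0$ or $j$ uses an easy agent or two type-$j$ agents. With $\xi=(1-2\lambda_0)/(2p)$, the average of $x_0+x_j$ over $j$ is at most $\lambda_0+\xi<\frac12$. These inequalities bound $\gamma$ above by the stated value. With the AM--GM inequality in the first subcase, they also give $d\,\Phi_d(x)\ge C_-e^{-\gamma d}$ on $\FF$ for that value of $\gamma$.

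Conversely, let $x_j\in[0,\lambda_j/2]$ have sum $p\xi$. The flow $f_{jj}=x_j$, $f_{0j}=\lambda_j-2x_j$ has these sizes and $x_0=\lambda_0$.

If $\lambda_{\min}\ge2\xi$, the choice $x_j=\xi$ is optimal. To attain $C_-$, take $x_j=\xi+d^{-1}\log(\kappa_j/\bar\kappa)$, where $\bar\kappa$ is the geometric mean of the $\kappa_j$. This is admissible for large $d$, because $\lambda_j=2\xi$ implies $\kappa_j\le\bar\kappa$.

If $\lambda_{\min}<2\xi$, take $2x_j=\lambda_{\min}+s(\lambda_j-\lambda_{\min})$, where $s\in(0,1)$ is chosen so that $x([p])=p\xi$. This choice is optimal, and only the types with $\lambda_j=\lambda_{\min}$ contribute to the leading term of \eqref{eq:phistar}.

In both subcases an optimal flow has all sizes positive, and $\min_\FF d\,\Phi_d=[C_-+o(1)]e^{-\gamma d}$. Theorem~\ref{thm:general}(c) gives (a).

\paragraph{Case 2: $\lambda_0>\frac12$, upper bound.}
Let $y$ satisfy the constraints in \eqref{eq:Cplus} strictly. Put
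\[
z_j=f_{j0}=\frac{y_j}d,\quad f_{jj}=\frac2{d^2},\quad f_{0j}=\lambda_j-\frac{y_j}d-\frac4{d^2},\quad f_{00}=\lambda_0-\frac12+\frac{2p}{d^2},\quad z_0=r_0-\frac1{d^2}.
\]
This is a flow, and $z_0=\frac12-y([p])/d+O(d^{-2})$. The first two conditions in \eqref{eq:cond} hold with $a=1/4$. We check the third.
\begin{itemize}
\item If $0\notin J$, then $q_{iJ}\le e^{-cd}$ and $f_i(J)\ge2d^{-2}$.
\item If $i=j$ and $J=\{0\}$, then $df_j(J)=y_j$, while $d\,r_jq_{jJ}\to y_je^{-y_j}<y_j$.
\item If $i=0$ and $J$ omits the nonempty set $I\subseteq[p]$, then $f_0(J)\to\frac12-\lambda(I)$, while $r_0q_{0J}\to\frac12e^{-y(I)}$, which is smaller.
\end{itemize}
Proposition~\ref{prop:upper} with $\omega=1$ and \eqref{eq:phistar} give
\[
de^{d/2}\Lopt\le\lambda_0+\sum_j\kappa_je^{y([p])-y_j}+o(1).
\]
Let $y$ decrease to a minimizer.

\paragraph{Case 2, lower bound.}
Take algorithms whose losses tend to the lower limit $L$ of the optimal loss. We have just shown that $L=O(e^{-d/2}/d)$. The total match rate is at most $\frac12$, so \eqref{eq:crit} gives $\bar x_0+\bar x([p])\le\frac12+L$. Put $y_j=d\bar x_j$. Then \eqref{eq:lower} yields
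\[
de^{d/2}L\ge[1-o(1)]\Big(\lambda_0+\sum_j\kappa_je^{y([p])-y_j}\Big).
\]
Since $p\ge2$, it follows that $y$ is bounded. It remains to show that every limit point of $y$, as $d\to\infty$, is feasible in \eqref{eq:Cplus}.

By \eqref{eq:strand}, $\langle e^{d(1/2-(X_0+X_1)/m)}\rangle=O(1)$. Using $s^+\le e^s$ and $\bar x_1=O(1/d)$, we get $\langle(\frac12-X_0/m)^+\rangle=O(1/d)$. Since $\bar x_0\le\frac12+L$, this gives
\begin{equation}\label{eq:conc}
\big\langle|X_0/m-\tfrac12|\big\rangle=O(1/d).
\end{equation}
By \eqref{eq:crit}, the matches that involve no critical easy agent therefore have rate $O(1/d)$. Hence $\bar f_{0j}\ge\lambda_j-O(1/d)$.

Fix a nonempty $I\subseteq[p]$, write $X_I=\sum_{j\in I}X_j$, and put $\tau=d^{-1/2}$. An agent with type in $I$ that is matched at age at least $\tau$ contributes at least $\tau$ to $\int X_I\,dt$. So such matches have rate at most $\bar x(I)/\tau=O(d^{-1/2})$.

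To bound the matches with younger agents, fix $t\ge\tau$. Let $B$ be the set of easy agents in the market at time $t-\tau$. Let $B'$ be the set of arrivals with type in $I$ during $(t-\tau,t]$. For $S\subseteq B'$, let $\chi(S)$ count the agents of $B$ with a neighbor in $S$. Given the history up to $t-\tau$ and the arrivals, $\chi(S)$ is binomial with parameters $|B|$ and $1-(1-\alpha)^{|S|}$. Hoeffding's lemma, applied to the maximum over the $2^{|B'|}$ sets, gives
\[
\E\max_{S\subseteq B'}\big\{\chi(S)-|B|(1-(1-\alpha)^{|S|})\big\}\le\E\sqrt{|B||B'|}\le m\sqrt\tau .
\]
Take $S$ to be the part of $B'$ still in the market, so that $|S|\le X_I(t)$. Critical easy agents have a neighbor in $S$ with intensity at most $\chi(S)$ plus the number of easy arrivals in $(t-\tau,t]$. Averaging over $t$ and using \eqref{eq:conc} and Jensen's inequality, we obtain
\[
\lambda(I)\le\tfrac12\big\langle1-e^{-dX_I/m}\big\rangle+O(d^{-1/4})\le\tfrac12\big(1-e^{-y(I)}\big)+O(d^{-1/4}).
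\]
This proves feasibility, and hence (b).

\paragraph{Case 3: $\lambda_0=\frac12$, upper bound.}
Let $\epsilon=\log d/d$ and $h=\log(1/\epsilon)/(pd)$. Put
\[
z_j=h,\quad f_{jj}=\rho h,\quad f_{j0}=\frac1d,\quad f_{0j}=\lambda_j-2\rho h-\frac1d,\quad f_{00}=p\rho h,\quad z_0=r_0-\frac1{d^2}.
\]
This is a flow, and $r_0=\frac12-p\rho h-p/d$. Again only the third condition in \eqref{eq:cond} needs checking.
\begin{itemize}
\item If $0\notin J$, then $q_{iJ}\le e^{-cd}$ and $f_i(J)\ge\rho h$.
\item If $i=j$ and $J=\{0\}$, then $f_j(J)=1/d$ and $r_jq_{jJ}=O(\epsilon^{1+1/p})=o(1/d)$.
\item If $i=0$ and $J=\{0\}$, then $f_0(J)\sim\rho\epsilon$ and $r_0q_{0J}\sim\epsilon/2$.
\item If $i=0$ and $J$ contains a hard type, then $f_0(J)\ge c$ and $q_{0J}\to0$.
\end{itemize}
Every $(Kz)_i$ is at least $\frac12-(p\rho-1)h-O(1/d)$. Proposition~\ref{prop:upper} therefore gives $\Lopt=O(\epsilon^{-(\rho-1/p)}e^{-d/2}/d)$.

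\paragraph{Case 3, lower bound.}
Again let $L$ be the lower limit of the optimal loss, so that $L\le d^Ce^{-d/2}$. Put $Y=\sum_jX_j$, $v=\bar x([p])$ and $w=\frac12-\bar x_0\ge0$. By \eqref{eq:crit}, $\rho v\le w+L$. Applying \eqref{eq:lower} to a type with $\bar x_j\le v/p$ gives
\begin{equation}\label{eq:critlow}
L\ge\frac cd\,e^{-d/2}e^{d(w-v/p)}\ge\frac cd\,e^{-d/2}e^{(\rho-1/p)dv}.
\end{equation}
Since $v/p\le(w+L)/2$, the first inequality shows that $w$ and $v$ are $O(\epsilon)$. By the second, it suffices to prove $e^{-dv}=O(\epsilon)$. We do this in three steps.

\emph{Step 1: Few easy agents lack a hard neighbor.}
Call the ring of an easy agent's clock a \emph{miss} unless that agent is matched with a hard agent at that instant. This includes the rings of agents who have already left. Conservation of easy agents and \eqref{eq:crit} give $\bar x_0+\bar f_{00}\le\frac12$, that is, $\bar f_{00}\le w$. So misses have rate
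\[
\tfrac12-\sum_j\bar f_{0j}=w+\bar f_{00}+\bar\ell_0\le2w+L=O(\epsilon).
\]
Let $B_t$ be the set of easy agents who have arrived by time $t$ and whose clocks have not yet rung. For a set $S$ of hard agents, let $u_t(S)$ count the members of $B_t$ with no neighbor in $S$. Let $S_t$ be the set of hard agents in the market. Misses have intensity at least $u_t(S_t)$, so $\langle u_t(S_t)/m\rangle=O(\epsilon)$.

\emph{Step 2: The planner holds few candidates at any time.}
Fix $t\ge k=\lceil\log d\rceil$. The \emph{grid} consists of $0$ and the points $t-k,\ t-k+1/d,\ \dots,\ t$. A \emph{candidate} is a hard agent who has arrived by time $t$ and whose clock has not rung by time $t$. For a grid point $s$, let $H_s$ be the set of candidates in the market at time $s$. Put
\[
\Gamma_t=\epsilon m+\max_s|H_s|,
\]
and put $\Gamma_t=0$ for $t<k$. We claim that $\langle\Gamma_t/m\rangle=O(\epsilon)$.

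Given the history up to $s$, the size $|H_s|$ is binomial with mean $e^{-\rho(t-s)}Y(s)$. The number of grid points does not depend on $m$. So $\E\max_s|H_s|\le\E\max_se^{-(t-s)}Y(s)+o(m)$.

Each easy ring that is not a miss removes a hard agent. Hard arrivals form a Poisson process of rate $m/2$, and easy rings form a Poisson process of intensity $(1-e^{-s})m/2$ at time $s$. By Doob's inequality, for every $s'\ge0$,
\[
\E\sup_{s\in[s',s'+1]}Y(s)\le\E Y(s')+\E[\text{misses in }(s',s'+1]]+O(\sqrt m+me^{-s'}).
\]
Apply this with $s'=t-l-1$, multiply by $e^{-l}$, sum over $0\le l<k$, and average over $t$. Since $v=O(\epsilon)$ and misses have rate $O(\epsilon)$, the claim follows.

\emph{Step 3: An online planner cannot cover much better than at random.}
Condition on all arrival times, types and clocks, and on the planner's coins. The following hold w.h.p., uniformly in $t\ge k$: we have $|B_t|\ge m/4$, there are at most $m$ candidates, and at most $m/d$ candidates arrive between consecutive grid points. For the first grid interval, this uses $e^{-k}\le1/d$.

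Fix a grid point $s$, and reveal all edges that are not incident to a hard agent arriving after $s$. The algorithm is online, so this determines $H_s$, and it determines $u_t(S)$ for every $S\subseteq H_s$. Let $S'$ be a set of at most $2m/d$ candidates arriving after $s$. Then $u_t(S\cup S')$ is binomial with parameters $u_t(S)$ and $(1-\alpha)^{|S'|}$.

By the Chernoff bound, a binomial variable $\chi$ satisfies $\P(\sqrt\chi\le\sqrt{\E\chi}-r)\le e^{-r^2/2}$ for $r>0$. The number of pairs $(S,S')$ is at most $2^{|H_s|}(ed/2)^{2m/d}\le e^{|H_s|+3\epsilon m}$. Take $r^2=8(|H_s|+\epsilon m)$. A union bound shows that w.h.p., for all grid points $s$ and all such pairs,
\begin{equation}\label{eq:block}
\sqrt{u_t(S\cup S')}\ge(1-\alpha)^{|S'|/2}\sqrt{u_t(S)}-3\sqrt{\Gamma_t}.
\end{equation}

Order $S_t$ by arrival time and cut it at grid points into blocks of size at most $2m/d$, all but the last of size at least $m/d$. The blocks before a cut point $s$ lie in $H_s$, because an agent who has left never returns. So \eqref{eq:block} applies to each block in turn, starting from $u_t(\emptyset)=|B_t|$. Every block but the last has $(1-\alpha)^{|S'|/2}\le e^{-1/2}$, so the errors sum geometrically:
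\[
\sqrt{u_t(S_t)}\ge(1-\alpha)^{Y(t)/2}\sqrt{m/4}-3\sqrt{\Gamma_t}\,\Big(1+\sum_{l\ge0}e^{-l/2}\Big).
\]
Thus w.h.p.\ $(1-\alpha)^{Y(t)}\le C(u_t(S_t)+\Gamma_t)/m$, uniformly in $t\ge k$. Steps 1 and 2 and Jensen's inequality give $e^{-dv}\le\langle e^{-dY/m}\rangle=O(\epsilon)$. With \eqref{eq:critlow}, this proves (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:wait}}
\begin{proof}
For the lower bound, take $g$ from Proposition~\ref{prop:lower} and put $z_i=\min\{\bar x_i,x_i(g)\}$. Then $(g,z)$ is feasible for $\gamma(W)$, and $\bar x_i\le z_i+CL$. So $L\ge(c/d)e^{-\gamma(W)d-CdL}$, and we conclude as in Part 1 of the proof of Theorem~\ref{thm:general}.

For the upper bound, replace $K$ by $K^*$. Small multiples of $x^\circ=x(g^\circ)$ show that $\gamma(W)>0$. Let $(g^0,z^0)$ attain $\gamma(W)$, and choose $A'\ge1$ with $A'W\ge\sum_ix_i^\circ$. Put
\[
\theta=\frac{A\log d}d,\qquad f=(1-\theta)f^0+\theta f^\circ,\qquad z=(1-A'\theta)z^0+\tfrac12\theta x^\circ .
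\]
For large $A$, condition \eqref{eq:cond} holds exactly as in the proof of Theorem~\ref{thm:general}(a). Also $\sum_iz_i\le W-c\theta<W-d^{-2}$ and $(Kz)_i\ge(1-A'\theta)\gamma(W)$. Proposition~\ref{prop:upper} gives the claim.

In the easy--hard network, $\min_i(Kz)_i=z_0+\min_{j\ge1}z_j$. This is at most $W$ and at most $\gamma$. It is also at most $z_0+(W-z_0)/p\le\lambda_0+(W-\lambda_0)/p$.

Conversely, some optimal flow has $x_0=\min\{\lambda_0,\frac12\}$ and all $x_j\ge\gamma-x_0$. For $\lambda_0<\frac12$ it is given in Case 1 above. Otherwise take $f_{0j}=\lambda_j$ and $f_{00}=\lambda_0-\frac12$. The choice $z_0=\min\{W,x_0\}$ and $z_j=\min\{\gamma-x_0,(W-z_0)/p\}$ attains the least of the three bounds.
\end{proof}

\end{document}
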